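# The radar method: A short proof of finite and superlinear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radar method maximizes a one-dimensional piecewise linear concave (OPLC) function, given as the lower envelope of finitely many lines. Assume that the function has a smallest maximizer and that the method starts at or to the left of it. Beltran-Royo showed that the convergence is then finite and superlinear with order at least two, and that the number of iterations is at most the number of break points from the starting point to that maximizer. We derive all these statements from one observation: each radar step follows the current line at least up to the optimal value, without passing the maximizer. The proof uses no interpolation, no auxiliary sequence and no convergence theorem for Newton's method. It also gives a quadratic error bound at every iteration, with an explicit constant that depends on the function and the starting point.

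**Keywords:** Piecewise linear concave function, line search, radar method, finite convergence, superlinear convergence, Newton–Dinkelbach method.

## 1 Introduction

In this paper we give a short proof of the convergence theorem for the radar method [Bel07, Theorems 1 and 2]. The method performs an exact line search on a one-dimensional piecewise linear concave (OPLC) function. It extends the single-step rule proposed in [BH05] for the subgradient method.

To our knowledge, the only earlier proof is the one in [Bel07], which rests on six lemmas and a proposition. Finite convergence is obtained there by a case analysis of the line that stops each step. For the rate, the objective is truncated at its optimal value, and the radar iterates for the truncated function are interpolated by cubic polynomials. These iterates are identified with Newton iterates for the interpolant, and then compared with the original ones through a third sequence. The idea of relating the radar method to Newton's method is thus due to [Bel07].

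The other closely related work is the analysis of the Newton–Dinkelbach method, which finds a root of a concave function [Din67]. Its superlinear, and often quadratic, convergence was shown in [Sch76]. Its monotonicity properties can be found in [Rad98] and [DKNV20, Lemma 3.1], and a bound on its iterations by a count of break points in [FM20, Section 2.3]. Optimal rates for concave root finding are studied in [WCX26]. Counting break points, and bounding the error ratio by one minus a ratio of slopes, are standard devices in that literature, and we borrow both.

In root finding the level to be reached is known, whereas the radar method does not know the optimal value. Our contribution is to bridge this gap directly. We merge all the lines of nonpositive slope into one nonincreasing function, so that the next iterate is the zero of a strictly increasing function. Two evaluations of that function give our only lemma, and each theorem follows from it in one paragraph. None of the cited results is used in the proofs.

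Sections 2 and 3 recall the problem and the method. The whole proof is in section 4. Section 5 illustrates the bounds on two families of instances, and section 6 concludes.

## 2 Statement of the problem

Let $J$ be a finite set, let $r_j(\alpha)=m_j\alpha+n_j$ for $j\in J$, and let $f(\alpha)=\min_{j\in J}r_j(\alpha)$. The *OPLC problem* is

$$f^*=\max_{\alpha\in\mathbb R}f(\alpha).\tag{1}$$

As in [Bel07], we assume throughout that $f$ has a smallest maximizer $\alpha^*$ and that the starting point satisfies $\alpha^0\le\alpha^*$. We do not need the normalization $\alpha^0=f(\alpha^0)=0$ made there.

**Definition 1** A line $r_j$ is *active* at $\alpha$ if $r_j(\alpha)=f(\alpha)$. A *break point* is a point at which two lines of different slopes are active.

Since $J$ is finite, $f$ coincides with an active line immediately to the left of any point, and with an active line immediately to its right. Their slopes are the lateral derivatives $f^-$ and $f^+$, and the line on the left is the steepest active line. Since $\alpha^*$ is the smallest maximizer,

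$$m_*:=f^-(\alpha^*)>0\ge f^+(\alpha^*).$$

Thus $\alpha^*$ is a break point, and some line indexed by $J^-:=\{j\in J\mid m_j\le0\}$ is active there. Consequently, the function

$$s(\alpha):=\min_{j\in J^-}r_j(\alpha)\quad\text{is nonincreasing, with } s\ge f\text{ and } s(\alpha^*)=f^*.\tag{2}$$

## 3 The radar method

Let $r^k(\alpha)=m^k\alpha+n^k$ be the steepest active line at the iterate $\alpha^k$. The method follows $r^k$ until it first meets a line of nonpositive slope.

**Radar method**

Step 1. *Initialization:* Take $\alpha^0\le\alpha^*$ and $k=0$.

Step 2. *Next iterate:* Compute

$$\alpha^{k+1}=\min\left\{\frac{n^k-n_j}{m_j-m^k}\;\Big|\; j\in J^-\right\}.$$

Step 3. *Stopping test:* If $r^k(\alpha^{k+1})=f(\alpha^{k+1})$, return $\alpha^{k+1}$. Otherwise increase $k$ by one and repeat Step 2.

As long as $\alpha^k\le\alpha^*$, concavity gives

$$m^k=f^-(\alpha^k)\ge m_*>0,\tag{3}$$

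so Step 2 is well defined.

## 4 Convergence issues

### 4.1 Finite convergence of the radar method

**Lemma 1 (Radar step)** *If $\alpha^k\le\alpha^*$, then*

$$\alpha^k\le\alpha^{k+1}\le\alpha^*\qquad\text{and}\qquad r^k(\alpha^{k+1})\ge f^*.$$

**Proof:** By (3), the functions $r^k-r_j$, $j\in J^-$, are strictly increasing, and Step 2 selects the smallest of their zeros. Hence $\alpha^{k+1}$ is the zero of their maximum, the strictly increasing function $r^k-s$. By (2),

$$r^k(\alpha^k)=f(\alpha^k)\le s(\alpha^k)\qquad\text{and}\qquad r^k(\alpha^*)\ge f^*=s(\alpha^*),$$

so this zero lies in $[\alpha^k,\alpha^*]$. Since $s$ is nonincreasing, $r^k(\alpha^{k+1})=s(\alpha^{k+1})\ge s(\alpha^*)=f^*$. ■

By induction, the lemma applies at every iteration.

**Theorem 1** *Let $f$ be an OPLC function with smallest maximizer $\alpha^*$, and let $\alpha^0\le\alpha^*$. The radar method stops and returns $\alpha^*$. The number of iterations is at most the number of break points in $[\alpha^0,\alpha^*]$.*

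**Proof:** If the stopping test succeeds, Lemma 1 gives $f(\alpha^{k+1})\ge f^*$ and $\alpha^{k+1}\le\alpha^*$, so $\alpha^{k+1}=\alpha^*$. If it fails, $r^k$ is active at $\alpha^k$ but not at $\alpha^{k+1}$. Then $[\alpha^k,\alpha^{k+1}[$ contains a break point, namely the last point of this interval at which $r^k$ is active. These intervals are disjoint and lie in $[\alpha^0,\alpha^*[$, so the test fails at most once per break point in $[\alpha^0,\alpha^*[$. The break point $\alpha^*$ accounts for the final iteration. ■

### 4.2 Superlinear convergence of the radar method

Let $e_k:=\alpha^*-\alpha^k$, with $e_k=0$ after termination. The convergence is superlinear with order at least two if $e_k\to0$ and $e_{k+1}\le Ce_k^2$ for some constant $C$ (see [Ber95]). A terminating sequence has this property for some $C$, so the informative statement is one that specifies the constant.

Let $L\ge0$ be any number such that

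$$f^-(\alpha)-m_*\le L(\alpha^*-\alpha)\qquad\text{for all }\alpha\in[\alpha^0,\alpha^*].\tag{4}$$

Such a number always exists. Indeed, $f^-$ is nonincreasing and equals $m_*$ on $]\alpha^*-\delta,\alpha^*]$ for some $\delta>0$, so $L=(f^-(\alpha^0)-m_*)/\delta$ satisfies (4).

**Theorem 2** *Under the assumptions of Theorem 1, the convergence of the radar method is finite and superlinear with order at least two. More precisely, at every iteration,*

$$0\le e_{k+1}\le\Big(1-\frac{m_*}{m^k}\Big)e_k\le\frac{L}{m_*}\,e_k^2.\tag{5}$$

**Proof:** Finite convergence is Theorem 1, and $e_{k+1}\ge0$ by Lemma 1. By the same lemma and the concavity of $f$,

$$m^k(e_k-e_{k+1})=r^k(\alpha^{k+1})-r^k(\alpha^k)\ge f^*-f(\alpha^k)\ge m_*e_k.$$

Dividing by $m^k$ gives the middle inequality of (5). The last one holds because, by (3) and (4),

$$1-\frac{m_*}{m^k}=\frac{m^k-m_*}{m^k}\le\frac{Le_k}{m_*}.\qquad■$$

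This completes the proof of both theorems of [Bel07]. The following remark recovers two further statements made within the proofs of that paper.

**Remark 1** a) *The radar iterates are never behind Newton's iterates* (cf. [Bel07, Lemma 6]). Let $\beta^0=\alpha^0$, and define $\beta^{k+1}$ by $\ell^k(\beta^{k+1})=f^*$, where $\ell^k$ is the steepest active line at $\beta^k$. Suppose that $\beta^k\le\alpha^k$. Then $\ell^k$ is at least as steep as $r^k$, and $\ell^k(\alpha^k)\ge r^k(\alpha^k)$. By Lemma 1,

$$\ell^k(\alpha^{k+1})\ge r^k(\alpha^{k+1})\ge f^*=\ell^k(\beta^{k+1}),$$

so $\beta^{k+1}\le\alpha^{k+1}$.

b) *The choice of the active line is not essential.* The proofs of Lemma 1 and Theorems 1 and 2 only need $r^k$ to be active at $\alpha^k$, with $m_*\le m^k\le f^-(\alpha^k)$. If $\alpha^0<\alpha^*$, we may therefore take as $r^0$ the line that coincides with $f$ immediately to the right of $\alpha^0$. The break point $\alpha^0$, if it is one, is then never counted in the proof of Theorem 1. The bound becomes the number of segments of the graph over $[\alpha^0,\alpha^*]$, which is its form in the proof of [Bel07, Theorem 1].

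## 5 Numerical examples

Both families below are evaluated exactly.

### 5.1 Instances with a constant independent of the number of break points

Let $q$ be concave and twice differentiable, with $q''\ge-M$ and $q'(\alpha^*)>0$. Take $h>0$ and an integer $n$ with $\alpha^*-nh<\alpha^0$. Let $f$ be the lower envelope of the horizontal line of height $q(\alpha^*)$ and the lines extending the chords of $q$ between consecutive nodes $\alpha^*-ih$, $i=0,\dots,n$.

The slopes of consecutive chords differ by at most $Mh$. Hence, for $\alpha\in\,]\alpha^*-(i+1)h,\ \alpha^*-ih]$ and $0\le i<n$,

$$f^-(\alpha)-m_*\le iMh\le M(\alpha^*-\alpha).$$

So (4) holds with $L=M$. Since $m_*\ge q'(\alpha^*)$, Theorem 2 gives

$$e_{k+1}\le\frac{M}{q'(\alpha^*)}\,e_k^2$$

for every $h$, however many break points $f$ has. In this case (5) says more than finite termination does.

### 5.2 Instances with one iteration per break point

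For an integer $N\ge1$, let $\alpha^0=0$ and let $f$ be the lower envelope of the constant $1$ and the lines

$$r_j(\alpha)=1+3^{-j}(\alpha-j-1),\qquad j=0,\dots,N-1.$$

Then $f^*=1$ and $\alpha^*=N$. At an integer $k$ with $0\le k<N$, the only active line is $r_k$. Indeed, $r_k(k)=1-3^{-k}$, the lines with $j<k$ have value at least $1$, and for $j=k+d$ with $d\ge1$,

$$r_j(k)=1-3^{-k}\,\frac{d+1}{3^d}>r_k(k).$$

Since $r_k$ reaches the value $1$ at $k+1$, the iterates are $\alpha^k=k$, and the method takes $N$ iterations. An envelope of $N+1$ lines has at most $N$ break points, so the bound of Theorem 1 is attained.

## 6 Conclusions

The convergence theorem of the radar method reduces to the inequalities $\alpha^k\le\alpha^{k+1}\le\alpha^*$ and $r^k(\alpha^{k+1})\ge f^*$. A count of break points turns them into finite convergence, and one use of concavity turns them into the quadratic estimate (5).

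The constant in that estimate depends on the instance, and it can stay bounded as the number of break points grows. However, the independence of the iteration count from the number of break points, reported in [Bel07] for its test problems, does not extend to all OPLC functions. In the worst case the method needs one iteration per break point.
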